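# A short proof of the law of large numbers for spectra of kernel matrices

Claude

*Autonomous unpublished manuscript*

Let $h$ be a symmetric measurable kernel on a probability space $(S,\mathscr S,P)$, let $X_1,X_2,\dots$ be independent with law $P$, and let $H_n$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $n^{-1}h(X_i,X_j)$. Koltchinskii and Giné proved that, if $h$ is square-integrable, the ordered spectrum of $H_n$ converges a.s. in $\ell_2$ to that of the integral operator with kernel $h$, and that square-integrability is necessary. We give a short proof of both statements. It uses a one-sided variational bound and Fatou's lemma, and requires neither an approximating operator nor a perturbation inequality. Separately, we prove their finite-dimensional limit theorem for non-zero eigenvalues, assuming only that $h$ is square-integrable and that the eigenfunctions concerned have finite fourth moments.

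*Keywords:* eigenvalues; integral operators; law of large numbers; random matrices; U-statistics

## 1. Introduction

Throughout, $X,Y,X_1,X_2,\dots$ are independent random variables with common law $P$ on an arbitrary measurable space $(S,\mathscr S)$, and $h:S^2\to\mathbb R$ is measurable and symmetric. Consider the random matrices

$$H_n=\frac1n\big((1-\delta_{ij})h(X_i,X_j):1\le i,j\le n\big).\tag{1.1}$$

When $\mathbb Eh^2(X,Y)<\infty$, they are empirical versions of the Hilbert–Schmidt operator

$$Hg(x)=\int_S h(x,y)g(y)\,dP(y),\qquad g\in L_2(P).\tag{1.2}$$

The main theorem of Koltchinskii and Giné (2000, Theorems 3.1 and 3.2) has two parts. If $\mathbb Eh^2(X,Y)<\infty$, the $\ell_2$ distance between the ordered spectra of $H_n$ and $H$ tends to zero a.s. Conversely, if the spectra of $H_n$ are merely stochastically bounded in $\ell_2$, then $\mathbb Eh^2(X,Y)<\infty$. Our purpose is to give a simpler proof of this theorem in the same generality.

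The original proof begins with kernels of finite rank. It compares the sampled operator with a fixed diagonal matrix through the square root of a Gram matrix, and removes the diagonal of the sample by the Marcinkiewicz law of large numbers. It then truncates the spectral expansion of a general kernel, and controls the error by the Hoffman–Wielandt inequality and the strong law for U-statistics. The converse uses decoupling and a Hoffmann-Jørgensen inequality for U-statistics.

The closest later work known to us is that of Adamczak and Bednorz (2015, Section 5). In extending the direct part to Markov chains, for suitably dominated kernels, they shorten the finite-rank step by using the fact that $AB$ and $BA$ have the same non-zero eigenvalues. The truncation, the Marcinkiewicz law and the Hoffman–Wielandt inequality all remain. One may also approximate by step functions, as Borgs *et al.* (2019, Theorem 2.14(a)) do for $L_1$ convergence of sampled kernels, but a further argument is then needed to pass from kernels to spectra. For bounded positive definite kernels there are short proofs based on reproducing kernel Hilbert spaces (Rosasco *et al.* 2010); these do not cover general square-integrable kernels.

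The observation of this paper is that *only lower bounds on the moduli of the eigenvalues need to be proved*. Testing $H_n$ on sampled eigenfunctions of $H$ shows that each eigenvalue of $H_n$ is asymptotically at least as far from zero as its counterpart for $H$. On the other hand, the sum of the squared eigenvalues of $H_n$ is a U-statistic, and converges to the corresponding sum for $H$. Together these facts force convergence in $\ell_2$. Thus the finite-rank case, the truncation, the treatment of the diagonal and the Hoffman–Wielandt inequality can all be omitted.

The individual devices are classical. The sampled eigenfunctions appear in Koltchinskii and Giné (2000). Bounding eigenvalues from one side by discretized test functions is the Rayleigh–Ritz method; see Bloemendal and Virág (2013) for one of its uses in random matrix theory. Deducing strong convergence from convergence of norms is the argument of Riesz (1928) and Scheffé (1947). We have not found them combined in this way for the present theorem.

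Section 2 fixes notation and recalls, with proofs, the two standard facts that we need. Section 3 proves the law of large numbers and its converse. Section 4 is a supplement, in which the same test vectors give the finite-dimensional limit theorem of Koltchinskii and Giné (2000, Theorem 5.1) under weaker hypotheses. We do not treat their rates of convergence or their weak convergence results in $\ell_2$ and $c_0$.

## 2. Notation and two standard facts

Let $A$ be a symmetric matrix or a compact symmetric operator. Write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for its positive eigenvalues, repeated according to multiplicity and followed by zeros if there are only finitely many. For $k\ge1$ put $\lambda_{-k}(A)=-\lambda_k(-A)$. The *ordered spectrum* of $A$ is $\lambda(A)=(\lambda_k(A))_{k\ne0}$, and

$$\delta_2^2(\lambda(A),\lambda(B))=\sum_{k\ne0}\big(\lambda_k(A)-\lambda_k(B)\big)^2.$$

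Koltchinskii and Giné introduce $\delta_2$ as an infimum over all pairings of two spectra completed with zeros, and note that it equals this ordered distance. We do not need the equality: the infimum is plainly no larger than the ordered distance, and the two agree when $B=0$.

For $f:S^2\to\mathbb R$ we write $\mathbb Ef=\mathbb Ef(X,Y)$ and

$$U_n(f)=\frac1{n^2}\sum_{1\le i\ne j\le n}f(X_i,X_j).$$

The usual formula for the Hilbert–Schmidt norm gives

$$\sum_{k\ne0}\lambda_k(H_n)^2=U_n(h^2)\qquad\text{and, if }\mathbb Eh^2<\infty,\qquad\sum_{k\ne0}\lambda_k(H)^2=\mathbb Eh^2.\tag{2.1}$$

The first fact is one half of the Courant–Fischer principle.

**Lemma 2.1.** *Let $A$ be a symmetric $n\times n$ matrix, let $u_1,\dots,u_k\in\mathbb R^n$ and let $t>0$. If the matrix $\big(\langle Au_r,u_s\rangle-t\langle u_r,u_s\rangle\big)_{r,s\le k}$ is strictly positive definite, then $\lambda_k(A)>t$.*

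*Proof.* Otherwise the eigenvectors of $A$ with eigenvalues above $t$ span a space of dimension less than $k$. Some combination $u=\sum c_ru_r$ with $(c_1,\dots,c_k)\ne0$ is orthogonal to this space. Then $\langle Au,u\rangle\le t\langle u,u\rangle$, contrary to the hypothesis. □

The second is the strong law for U-statistics (Hoeffding 1961; Serfling 1980, Theorem 5.4.A), which the original proof also uses. We recall the argument of Berk (1966).

**Theorem 2.2 (Hoeffding's strong law).** *If $\mathbb E|f|<\infty$, then $U_n(f)\to\mathbb Ef$ a.s. and in $L_1$.*

*Proof.* Let $\mathscr G_n$ consist of the events determined by $(X_i)_{i\ge1}$ that are invariant under permutations of $X_1,\dots,X_n$. By symmetry, $\frac n{n-1}U_n(f)=\mathbb E[f(X_1,X_2)\mid\mathscr G_n]$. This reversed martingale converges a.s. and in $L_1$. Its limit is constant by the Hewitt–Savage zero–one law, and hence equals $\mathbb Ef$. □

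## 3. The law of large numbers and its converse

**Theorem 3.1.** *If $\mathbb Eh^2<\infty$, then $\delta_2(\lambda(H_n),\lambda(H))\to0$ a.s.*

*Proof.* Write $\lambda_k=\lambda_k(H)$. Fix $k\ge1$ with $\lambda_k>0$, choose orthonormal eigenfunctions $\phi_1,\dots,\phi_k$ of $H$ for $\lambda_1,\dots,\lambda_k$, and set

$$\Phi_r=n^{-1/2}\big(\phi_r(X_1),\dots,\phi_r(X_n)\big).$$

The function $f_{rs}(x,y)=\phi_s(x)h(x,y)\phi_r(y)$ is integrable by the Cauchy–Schwarz inequality. Theorem 2.2 and the ordinary strong law therefore give, a.s.,

$$\langle H_n\Phi_r,\Phi_s\rangle=U_n(f_{rs})\to\lambda_r\delta_{rs},\qquad\langle\Phi_r,\Phi_s\rangle\to\delta_{rs},\qquad r,s\le k.$$

For $0<t<\lambda_k$, the $k\times k$ matrix $\big(\langle H_n\Phi_r,\Phi_s\rangle-t\langle\Phi_r,\Phi_s\rangle\big)$ thus tends to $\operatorname{diag}(\lambda_r-t)$, and so is eventually strictly positive definite. By Lemma 2.1, $\liminf_n\lambda_k(H_n)\ge\lambda_k$ a.s. The same argument applies to $-h$. Hence, a.s.,

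$$\liminf_{n\to\infty}\lambda_k(H_n)\lambda_k\ge\lambda_k^2\qquad\text{for all }k\ne0,\tag{3.1}$$

the inequality being trivial when $\lambda_k=0$.

Now expand the square, using (2.1):

$$\delta_2^2(\lambda(H_n),\lambda(H))=U_n(h^2)+\mathbb Eh^2-2\sum_{k\ne0}\lambda_k(H_n)\lambda_k.\tag{3.2}$$

Every term of the last sum is non-negative. By Fatou's lemma and (3.1), the lower limit of this sum is a.s. at least $\sum\lambda_k^2=\mathbb Eh^2$. Since $U_n(h^2)\to\mathbb Eh^2$ a.s., the upper limit of (3.2) is a.s. at most zero. □

Identity (3.2) also bounds $\delta_2^2(\lambda(H_n),\lambda(H))$ by $U_n(h^2)+\mathbb Eh^2$, which converges in $L_1$ and is therefore uniformly integrable. So, under the same hypothesis, $\mathbb E\delta_2^2(\lambda(H_n),\lambda(H))\to0$ as well.

For the converse, $h$ is not assumed to define an operator.

**Theorem 3.2.** *If $\mathbb Eh^2=\infty$, then $\delta_2(\lambda(H_n),0)\to\infty$ a.s. In particular, stochastic $\delta_2$-boundedness of the sequence $\{\lambda(H_n)\}$ implies $\mathbb Eh^2<\infty$.*

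*Proof.* For every $M\in\mathbb N$, (2.1) and Theorem 2.2 give

$$\delta_2^2(\lambda(H_n),0)=U_n(h^2)\ge U_n(h^2\wedge M)\to\mathbb E(h^2\wedge M)\quad\text{a.s.}$$

Let $M\to\infty$. □

Thus the ordered spectra of $H_n$ converge a.s. in $\ell_2$ if and only if $\mathbb Eh^2<\infty$, and their limit is then $\lambda(H)$. This completes the proof of the main theorem.

## 4. Limit distributions of non-zero eigenvalues

Let $P_n$ be the empirical measure of $X_1,\dots,X_n$. Let $G_P$ be the centred Gaussian process on $L_2(P)$ with covariance $P(fg)-(Pf)(Pg)$, and let $\tilde H_n=n^{-1}(h(X_i,X_j))_{i,j\le n}$ be the matrix with its diagonal retained.

For a symmetric $m\times m$ matrix $A$, let $\lambda^\downarrow(A)\in\mathbb R^m$ list all its eigenvalues in non-increasing order. In this section we use Weyl's inequality (Horn and Johnson 2013, Section 4.3): for symmetric matrices of the same size,

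$$\max_j|\lambda_j^\downarrow(A)-\lambda_j^\downarrow(B)|\le\|A-B\|,\tag{4.1}$$

where $\|\cdot\|$ is the operator norm. It implies $|\lambda_k(A)-\lambda_k(B)|\le\|A-B\|$ for all $k\ne0$.

**Theorem 4.1.** *Suppose $\mathbb Eh^2<\infty$. Let $\mu\ne0$ be an eigenvalue of $H$, let $\Delta=\{k:\lambda_k(H)=\mu\}$, listed in increasing order, and let $\phi_r$, $r\in\Delta$, be an orthonormal basis of its eigenspace. Assume that these functions belong to $L_4(P)$, and put $E_n=\big((P_n-P)(\phi_r\phi_s)\big)_{r,s\in\Delta}$. Then*

$$\big(\lambda_k(H_n)-\mu\big)_{k\in\Delta}=\lambda^\downarrow(\mu E_n)+o_P(n^{-1/2}).\tag{4.2}$$

*Consequently, with $\Gamma_\mu=\mu\big(G_P(\phi_r\phi_s)\big)_{r,s\in\Delta}$,*

$$n^{1/2}\big(\lambda_k(H_n)-\mu\big)_{k\in\Delta}\to\lambda^\downarrow(\Gamma_\mu)\quad\text{in law},\tag{4.3}$$

*jointly for any finite set of such eigenvalues $\mu$. If also $\mathbb Eh^2(X,X)<\infty$, the same conclusions hold for $\tilde H_n$.*

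Koltchinskii and Giné (2000, Theorem 5.1) obtain (4.3) assuming fourth moments of the eigenfunctions together with their conditions (5.2)–(5.4), which involve the whole spectral expansion. Chatterjee and Huang (2024) treat simple eigenvalues of Lipschitz kernels on $[0,1]$, and Aalipur (2026) treats simple eigenvalues of bounded graphons. Both also find the finer limit when the Gaussian one is degenerate, a question we do not consider.

Our proof follows the scheme Aalipur uses in the non-degenerate case: estimate the residual of a sampled eigenfunction, and expand its Rayleigh quotient by the Hoeffding decomposition. What we add is the treatment of unbounded kernels and multiple eigenvalues. The exponent $4/3$ below is the familiar one from Marcinkiewicz-type laws for U-statistics (see Giné and Zinn 1992).

**Lemma 4.2.** *Suppose $\mathbb Eh^2<\infty$, and let $\phi,\psi\in L_4(P)$ satisfy $H\phi=\mu\phi$ and $H\psi=\mu\psi$. Put $\Phi=n^{-1/2}(\phi(X_i))_{i\le n}$ and $\Psi=n^{-1/2}(\psi(X_i))_{i\le n}$. Then*

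(i) $|H_n\Phi-\mu\Phi|^2=o_P(n^{-1/2})$;

(ii) $\langle H_n\Phi-\mu\Phi,\Psi\rangle=\mu(P_n-P)(\phi\psi)+o_P(n^{-1/2})$.

*Proof.* (i) Let $g_n=\phi I_{\{\phi^4\le n\}}$. Outside an event of probability at most $nP\{\phi^4>n\}\to0$, the left side of (i) equals

$$Z_n=\frac1n\sum_{i=1}^n\Big(\frac1n\sum_{j\ne i}h(X_i,X_j)g_n(X_j)-H\phi(X_i)\Big)^2.$$

Condition on $X_i$ in the $i$th term, and split the second moment into variance and squared mean. This gives

$$\mathbb EZ_n\le n^{-1}\mathbb E\big[h^2(X,Y)g_n^2(Y)\big]+\|H\|^2\,\big\|(1-n^{-1})g_n-\phi\big\|_{L_2(P)}^2.$$

The functions $n^{-1/2}g_n^2$ are bounded by one and tend to zero pointwise, so the first term is $o(n^{-1/2})$ by dominated convergence. The second is also $o(n^{-1/2})$, because $\|n^{-1}g_n\|_{L_2(P)}=O(n^{-1})$ and

$$\|g_n-\phi\|_{L_2(P)}^2\le n^{-1/2}P\big(\phi^4I_{\{\phi^4>n\}}\big)=o(n^{-1/2}).$$

Markov's inequality proves (i).

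(ii) Let $f(x,y)=\psi(x)h(x,y)\phi(y)$. By Hölder's inequality,

$$\mathbb E|f|^{4/3}\le(\mathbb Eh^2)^{2/3}(P\phi^4\,P\psi^4)^{1/3}<\infty.$$

For integrable $g$, write $\pi g(x,y)=g(x,y)-\mathbb Eg(x,Y)-\mathbb Eg(X,y)+\mathbb Eg$. Integrating $f$ in either variable gives $\mu\phi\psi$, so

$$\langle H_n\Phi,\Psi\rangle=U_n(f)=U_n(\pi f)+(1-n^{-1})\,\mu\,(2P_n-P)(\phi\psi).$$

Since $\langle\Phi,\Psi\rangle=P_n(\phi\psi)$, it suffices to prove $n^{1/2}\mathbb E|U_n(\pi f)|\to0$.

For integrable $g$ we have $\mathbb E|U_n(\pi g)|\le4\mathbb E|g|$. For square-integrable $g$ we have $\mathbb EU_n(\pi g)^2\le2n^{-2}\mathbb Eg^2$: indeed, $\pi$ is an orthogonal projection in $L_2(P\times P)$, and terms $\pi g(X_i,X_j)$ with different index sets $\{i,j\}$ are orthogonal. Splitting $f$ at the level $n^{3/2}$, we obtain

$$n^{1/2}\mathbb E|U_n(\pi f)|\le\Big(2\,\mathbb E\big[n^{-1}f^2I_{\{|f|\le n^{3/2}\}}\big]\Big)^{1/2}+4\,\mathbb E\big[n^{1/2}|f|I_{\{|f|>n^{3/2}\}}\big].$$

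Both integrands are bounded by $|f|^{4/3}$ and tend to zero pointwise. Dominated convergence proves (ii). □

*Proof of Theorem 4.1.* Let $m=|\Delta|$, and let $2\gamma>0$ be the distance from $\mu$ to $\{0\}\cup\{\lambda_k(H):k\notin\Delta\}$. We work on the event $\delta_2(\lambda(H_n),\lambda(H))<\gamma$, whose probability tends to one by Theorem 3.1. There the numbers $\lambda_k(H_n)$, $k\in\Delta$, are non-zero eigenvalues of $H_n$, and its other $n-m$ eigenvalues are at distance at least $\gamma$ from $\mu$.

Put $T=H_n-\mu I$ and $D=\operatorname{diag}(\lambda_k(H_n)-\mu:k\in\Delta)$. Choose an $n\times m$ matrix $Q$ with orthonormal columns such that $TQ=QD$. Let $F$ have columns $n^{-1/2}(\phi_r(X_i))_{i\le n}$, $r\in\Delta$, and write

$$F=QB+W,\qquad B=Q^{\mathsf T}F,\qquad Q^{\mathsf T}W=0.$$

The range of $Q$ and its orthogonal complement are invariant under $T$, and $|Tw|\ge\gamma|w|$ on the complement. Hence, by Lemma 4.2(i),

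$$\gamma^2\|W\|_{\rm HS}^2\le\|TW\|_{\rm HS}^2\le\|TF\|_{\rm HS}^2=o_P(n^{-1/2}).$$

Since $\|T\|\le\|H\|+\gamma+|\mu|$, this estimate and Lemma 4.2(ii) give

$$B^{\mathsf T}DB=F^{\mathsf T}TF-W^{\mathsf T}TW=\mu E_n+o_P(n^{-1/2}).$$

The products $\phi_r\phi_s$ are in $L_2(P)$, so $E_n=O_P(n^{-1/2})$. In particular,

$$B^{\mathsf T}B=I+E_n-W^{\mathsf T}W=I+o_P(1).$$

Take the polar decomposition $B=VC$, with $V$ orthogonal and $C=(B^{\mathsf T}B)^{1/2}=I+o_P(1)$. With probability tending to one $C$ is invertible, and

$$V^{\mathsf T}DV=C^{-1}\big(\mu E_n+o_P(n^{-1/2})\big)C^{-1}=\mu E_n+o_P(n^{-1/2}).$$

For either sign of $\mu$, the diagonal of $D$ is non-increasing when $\Delta$ is listed in increasing order. So (4.1) yields (4.2). The multivariate central limit theorem and the continuity of $\lambda^\downarrow$ then give (4.3), jointly in $\mu$.

Finally, if $\mathbb Eh^2(X,X)<\infty$, then for every $\varepsilon>0$,

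$$\Pr\big\{\|\tilde H_n-H_n\|>\varepsilon n^{-1/2}\big\}\le n\Pr\big\{h^2(X,X)>\varepsilon^2n\big\}\to0.$$

By (4.1), the conclusions carry over to $\tilde H_n$. □
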